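# When does the Poisson limit of a weakly interacting particle system need finite entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padilla-Garza, Peilen and Thoma obtained a Poisson limit for the local point process of a weakly interacting particle system when $N^{-1}\ll\beta\ll N^{-1/2}$, assuming that the equilibrium measure has finite entropy. For kernels $g$ that are scale mixtures of Gaussians, we prove that this assumption can be weakened to absolute continuity if and only if $\widehat g$ is doubling. Convergence is understood in measure with respect to the centering point. For every non-doubling mixture we construct a continuous potential, with absolutely continuous equilibrium measure, whose local process becomes empty along a subsequence. For the Gaussian kernel, and a wide class of other non-doubling mixtures, the example can satisfy $\int\Phi(\mu_V)<\infty$ for any given continuous nondecreasing $\Phi$ with $\Phi(0)=0$ and $\Phi(t)=o(t\log t)$.

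## 1. Introduction and motivation

Consider $N$ particles $X_N=(x_1,\dots,x_N)$ in $\mathbf R^d$, $d\ge1$, with Hamiltonian and Gibbs measure
$$\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i}V(x_i),\qquad d\mathbb P_{N,\beta}\propto e^{-\beta\mathcal H_N(X_N)}\,dX_N .$$
The configuration near a point $x^*$ is recorded by the local point process
$$\Xi=\sum_{i=1}^N\delta_{N^{1/d}(x_i-x^*)}.$$
Write $h^\mu=g*\mu$, $\mathcal E(\mu)=\int h^\mu\,d\mu$ and $\mathrm{ent}[\mu]=\int\mu\log\mu$. The equilibrium measure $\mu_V$ minimizes $\mathcal E(\mu)+\int V\,d\mu$ over probability measures. Adding $\theta^{-1}\mathrm{ent}[\mu]$, with $\theta=N\beta$, gives the thermal equilibrium measure $\mu_\theta$.

For $\beta\simeq N^{-1}$, Poisson limits were proved for $\beta$-ensembles in [1, 8] and for general interactions by Lambert [7]. Padilla-Garza, Peilen and Thoma [9] reached the regime
$$N^{-1}\ll\beta\ll N^{-1/2}\tag{1.1}$$
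for *weakly interacting* kernels, that is, even kernels with positive integrable Fourier transform. Their limit has intensity $\mu_V(x^*)$, and they assume $\mathrm{ent}[\mu_V]<\infty$. Later work at intermediate temperature concerns the planar Coulomb gas [10] and $\beta$-ensembles [6].

The entropy assumption is a real restriction. A bounded kernel gives finite energy to every probability measure, so $\mu_V$ can be arbitrarily singular. The same assumption appears in the concentration bounds of Rouault, Bardenet and Maïda [11], who choose $V$ so that $\mu_V$ is a prescribed target. It also has a counterpart for moment problems, where Borwein and Lewis [2] proved that maximum entropy estimates converge in $L^1$ to a target of finite entropy. See [3, 4] for difficulties with other estimates and with singular targets. We know of no earlier result on whether the assumption is needed for the Poisson limit.

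We answer this question for scale mixtures of Gaussians. By Schoenberg's theorem [12], these are the continuous radial kernels that vanish at infinity and are positive definite in every dimension. The assumption can be weakened to absolute continuity exactly when $\widehat g$ is doubling. For the Gaussian kernel it cannot be weakened to any condition $\int\Phi(\mu_V)<\infty$ with $\Phi(t)=o(t\log t)$. There the failure is also nonlocal: $\mu_V$ can be constant on a ball, while a distant singularity empties the local process at typical points of that ball along a subsequence.

## 2. Main results

We use $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and write $\widehat g(s)$ for the value of $\widehat g$ on $|\xi|=s$.

**Definition 2.1.** As in [9], $V$ is *admissible* if it is lower semicontinuous, tends to $+\infty$ at infinity, and $\int e^{-\alpha_0V}<\infty$ for some $\alpha_0>0$. A *Gaussian mixture* is a kernel
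$$g=\int_{(0,\infty)}\mathsf G_t\,dm(t),\qquad \widehat{\mathsf G_t}(\xi)=e^{-t^2|\xi|^2},$$
where $m\ne0$ is a positive measure with $\int t^{-d}dm<\infty$. Such a kernel is weakly interacting, and $\widehat g(s)$ is decreasing. It is *doubling* if $\widehat g(s)\le C\,\widehat g(2s)$ for all $s\ge1$.

**Definition 2.2.** The process $\Xi$ *converges in measure* to the Poisson process of intensity $\lambda(x^*)$ if, for each continuous compactly supported $f\ge0$,
$$\mathbb E\,e^{-\int f\,d\Xi}\longrightarrow\exp\Big(-\lambda(x^*)\int(1-e^{-f})\Big)$$
locally in Lebesgue measure as a function of $x^*$. Intensity $0$ gives the empty process.

Our first statement is a uniform version of the comparison with $\mu_\theta$ that underlies [9].

**Proposition 2.3 (Poisson approximation).** *Let $g$ be weakly interacting, let $V$ be admissible, and assume (1.1). For large $N$ and all measurable $f:\mathbf R^d\to[0,1]$,*
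$$\Big|\mathbb E\prod_{i=1}^N(1-f(x_i))-e^{-N\int f\,d\mu_\theta}\Big|\le C_g\,\beta\sqrt N+\frac1N .$$

This is proved in Section 4. The two main results are proved in Sections 5 and 6.

**Theorem 1 (Doubling kernels).** *Let $g$ be a doubling Gaussian mixture and let $V$ be admissible. Assume that $V$ is continuous or that $\mu_V$ is absolutely continuous. Under (1.1), $\Xi$ converges in measure to the Poisson process of intensity $\mu_V^{ac}(x^*)$, the density of the absolutely continuous part of $\mu_V$.*

For the converse we distinguish two types of decay.

- **(S)** $\liminf_{s\to\infty}s^{-1}\log(1/\widehat g(s))=0$.
- **(E)** $\widehat g$ is bounded, and $e^{c_0s}\widehat g(s)$ is eventually nonincreasing for some $c_0>0$.

Condition (E) excludes (S). It holds for the Gaussian and for $(1+|x|^2)^{-\alpha}$ with $\alpha>d/2$.

**Theorem 2 (Non-doubling kernels).** *Let $g$ be a Gaussian mixture that is not doubling. There is a continuous admissible $V$, with $\mu_V$ absolutely continuous, such that for every nonincreasing sequence $\beta$ satisfying (1.1), $\Xi$ converges in measure to the empty process along a subsequence. The following can be arranged at the same time.*

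1. *If (S) or (E) holds, then $\int\Phi(\mu_V)<\infty$, for any given continuous nondecreasing $\Phi$ with $\Phi(0)=0$ and $\Phi(t)=o(t\log t)$ as $t\to\infty$.*
2. *If (S) fails, then $\mu_V$ is a positive constant on the unit ball, and its remaining mass lies in $\{2\le|x|\le3\}$.*

**Corollary 2.4 (The criterion).** *Let $g$ be a Gaussian mixture and $\beta=N^{-s}$ with $\frac12<s<1$. Then $\Xi$ converges in measure to the Poisson process of intensity $\mu_V(x^*)$ for every admissible $V$ with absolutely continuous $\mu_V$ if and only if $g$ is doubling.*

All Matérn kernels are doubling. So is $e^{-|x|^\alpha}$ for $0<\alpha<2$, whose Fourier transform decays like $|\xi|^{-d-\alpha}$. In this family, finite entropy is unnecessary for $\alpha<2$ and is the optimal integrability condition for $\alpha=2$.

**Remark 2.5.** The theorem of [9] is stated for a.e. $x^*$. The maximal function argument in its Lemma 3.6 gives convergence in measure, which is the notion used here. With finite entropy, that convergence also follows from Proposition 2.3 and Lemma 3.2 below. We do not prove an almost everywhere version of Theorem 1. Theorem 2 rules out both modes of convergence.

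**Remark 2.6.** We do not know whether item 1 holds for non-doubling mixtures satisfying neither (S) nor (E).

## 3. Preliminaries

We identify measures with their densities. Put $\|\varphi\|_g^2=(2\pi)^{-d}\int|\widehat\varphi|^2/\widehat g$. For a finite signed measure $\sigma$,
$$\Big|\int\varphi\,d\sigma\Big|\le\|\varphi\|_g\,\mathcal E(\sigma)^{1/2},\qquad\|h^\sigma\|_g^2=\mathcal E(\sigma).\tag{3.1}$$

Given a probability measure $\rho$ and a function $\zeta\ge0$ vanishing $\rho$-a.e., define
$$\mathcal F_\theta(\mu)=\theta\,\mathcal E(\mu-\rho)+\theta\int\zeta\,d\mu+\mathrm{ent}[\mu],\qquad F(\theta)=\min\mathcal F_\theta .$$
We use two cases.

- For admissible $V$, take $\rho=\mu_V$ and $\zeta=V+2h^{\mu_V}-\min(V+2h^{\mu_V})$. The minimizer is the thermal equilibrium measure; see [9, Lemmas 3.1 and 3.2].
- In the *hard wall problem* $(\rho,K)$, $\rho$ is a density on a compact set $K$, with $\zeta=0$ on $K$ and $\zeta=+\infty$ elsewhere.

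In both cases the minimizer is unique, and its Euler–Lagrange equation is
$$\mu_\theta=e^{u-\theta\zeta},\qquad u=a+\varphi,\qquad\varphi=2\theta h^\sigma,\qquad\sigma=\rho-\mu_\theta,\tag{3.2}$$
with $a$ constant. If $\{\zeta=0\}$ has positive measure, normalization gives $|a|\le\|\varphi\|_\infty+C$.

**Lemma 3.1 (Comparison).** *For a probability density $\mu$, a real function $\psi$ with $\|\psi\|_g<\infty$, and $\theta'\ge\theta$,*
$$\tfrac12\|\mu-\mu_\theta\|_1^2\le\mathcal F_\theta(\mu)-F(\theta),\tag{3.3}$$
$$F(\theta)\ge\int\psi\,d\rho-\log\int e^{\psi-\theta\zeta}-\frac{\|\psi\|_g^2}{4\theta},\tag{3.4}$$
$$\tfrac12\|\mu_{\theta'}-\mu_\theta\|_1^2\le F(\theta')-F(\theta).\tag{3.5}$$
*Equality holds in (3.4) for $\psi=\varphi$. The function $F$ is nondecreasing and concave.*

*Proof.* By (3.2), $\mathcal F_\theta(\mu)-F(\theta)=\int\mu\log(\mu/\mu_\theta)+\theta\mathcal E(\mu-\mu_\theta)$. Pinsker's inequality gives (3.3). For (3.4), add the inequalities
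$$\theta\mathcal E(\mu-\rho)\ge\int\psi\,d(\rho-\mu)-\frac{\|\psi\|_g^2}{4\theta},\qquad\int(\log\mu+\theta\zeta-\psi)\,d\mu\ge-\log\int e^{\psi-\theta\zeta}.$$
Both are equalities at $(\mu_\theta,\varphi)$. Finally, $\mathcal F_\theta$ is affine and nondecreasing in $\theta$. This gives the properties of $F$, and (3.5) follows from (3.3) with $\mu=\mu_{\theta'}$. ∎

**Lemma 3.2 (Convergence).** *Suppose that $\zeta$ is continuous or $\rho$ is absolutely continuous. As $\theta\to\infty$, $\mu_\theta\to\rho$ weakly and $\|\varphi\|_\infty=o(\theta)$. If $\mathrm{ent}[\rho]<\infty$, then $\mu_\theta\to\rho$ in $L^1$.*

*Proof.* Testing with a mollification of $\rho$, or with a normalized truncation, gives $F(\theta)\le o(\theta)$. Since $\mathrm{ent}[\mu]+\alpha_0\int\zeta\,d\mu\ge-C$, we get $\mathcal E(\sigma)+\int\zeta\,d\mu_\theta\to0$. Hence $(\mu_\theta)$ is tight, and $\widehat g>0$ identifies its limit. The bound on $\varphi$ follows from (3.1). If $\mathrm{ent}[\rho]<\infty$, then $F$ is bounded above, and $(\mu_\theta)$ is Cauchy by (3.5). ∎

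## 4. Proof of Proposition 2.3

**Step 1:** The conditional law of one particle.

Let $S^2=\mathcal E(\sum_i\delta_{x_i}-N\mu_\theta)$. By (3.2), $\mathbb P_{N,\beta}=Z^{-1}e^{-\beta S^2}\mu_\theta^{\otimes N}$; this is the splitting formula used in [9]. Jensen's inequality gives $Z\ge e^{-\beta Ng(0)}$, so $\mathbb Ee^{\beta S^2}\le e^{\beta Ng(0)}$.

Moving $x_1$ changes $S$ by at most $2\sqrt{g(0)}$. The conditional density $\mathsf p$ of $x_1$ given the other particles therefore satisfies $|\log(\mathsf p/\mu_\theta)|\le C\beta(1+S)$. Using $2S\le\sqrt N+S^2/\sqrt N$ and Jensen's inequality again,
$$\mathbb E\,\|\mathsf p/\mu_\theta-1\|_\infty\le C\beta\sqrt N .$$

**Step 2:** An interpolation of Stein–Chen type.

Put $\Lambda=N\int f\,d\mu_\theta$ and $\psi(t)=\mathbb E\prod_i(1-tf(x_i))$ for $0\le t\le1$. Let $\psi_1$ be the same expectation without the factor $i=1$. Conditioning on $x_2,\dots,x_N$ gives $|\psi'+\Lambda\psi_1|\le C\beta\sqrt N\Lambda$.

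Also $0\le\psi_1-\psi=-t\psi'/N\le1/N$, because $-t\psi'(t)$ is the probability of exactly one success in trials with probabilities $tf(x_i)$. Thus $|\psi'+\Lambda\psi|\le\Lambda(C\beta\sqrt N+1/N)$. Multiply by $e^{-\Lambda(1-t)}$ and integrate. ∎

## 5. Proof of Theorem 1

We show that $\mu_\theta$ stays close to $\mu_V$ from one scale to the next, and control the accumulated error by a Calderón–Zygmund stopping argument. Write $\langle y\rangle=(1+|y|^2)^{1/2}$ and
$$m(r)=m((0,r]),\qquad g_r=\int_{(0,r]}\mathsf G_t\,dm(t),\qquad\kappa_r(y)=\frac{r^dg_r(ry)}{m(r)}.$$
Then $\kappa_r$ is a bounded, radially decreasing probability density, and is a mixture of $\mathsf G_t$ with $t\le1$.

**Lemma 5.1 (The short-range part).** *There is an integer $p\ge1$ such that, uniformly for $0<r\le1$ and $\kappa=\kappa_r$,*
$$m(2r)\le2^pm(r),\qquad\widehat\kappa(\xi+\xi')\le C\langle\xi'\rangle^p\,\widehat\kappa(\xi),\qquad|\partial^\alpha\widehat\kappa|\le C_\alpha\widehat\kappa .\tag{5.1}$$
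*Set $q=p+d+1$. For some $R$ independent of $r$, the weight $w(y)=\langle y/R\rangle^{-4q}$ satisfies*
$$\int w\,(\kappa*\tau)\,d\tau\ge0\tag{5.2}$$
*whenever $w^{1/2}\tau$ is a finite signed measure.*

*Proof.* We have $m(r)\le e\,\widehat g(1/r)$, and for $T\ge1$,
$$\widehat g(T/r)\le m(r)+e^{1-T^2}\widehat g(1/r).$$
Doubling bounds the left side below by $cT^{-C}\widehat g(1/r)$. Taking $T$ large gives $m(r)\asymp\widehat g(1/r)$, hence the first bound. A dyadic sum over $t$ now gives $\widehat\kappa(\xi)\asymp m(r/\langle\xi\rangle)/m(r)$, hence the second. The third follows from $|\partial^\alpha\widehat\kappa(\xi)|\le C_\alpha\widehat\kappa(\xi/2)$.

For (5.2) we conjugate by the weight, as in Combes–Thomas estimates. The function $W=w^{-1/2}$ is a polynomial. With $\tau_1=\tau/W$ and $b_\alpha=\partial^\alpha W/W$, the integral is the finite sum
$$\sum_\alpha\frac1{\alpha!}\iint b_\alpha(x)(y-x)^\alpha\kappa(x-y)\,d\tau_1(x)\,d\tau_1(y).$$
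The term $\alpha=0$ is $[\tau_1]^2:=(2\pi)^{-d}\int\widehat\kappa|\widehat\tau_1|^2$. By (5.1), each other term has modulus at most
$$C[b_\alpha\tau_1][\tau_1]\le C[\tau_1]^2\int|\widehat b_\alpha|\langle\xi\rangle^p.$$
The last integral is $O(1/R)$, since $b_\alpha=R^{-|\alpha|}B_\alpha(\cdot/R)$ for a fixed smooth symbol $B_\alpha$ of negative order. Take $R$ large. ∎

For a.e. $x_0$ with $\lambda:=\mu_V^{ac}(x_0)>0$, the measure $\nu=\mu_V-\lambda\,dx$ satisfies $|\nu|(B(x_0,s))=o(s^d)$ as $s\to0$. Fix such a point and a small $r_0$. Constants $C$ may depend on $g,d,\lambda$, but not on $r_0$. Put
$$r_j=2^{-j}r_0,\qquad A_j=2\theta m(r_j),\qquad v=u-\log\lambda,\qquad P_r=v-2\theta g_r*\sigma .$$
Thus $\mu_\theta=\lambda e^{v-\theta\zeta}$. Define
$$Y_j(x)=\frac1{A_j}\int\frac{|v(x+r_jy)|}{\langle y\rangle^{4q}}\,dy,\qquad D_j(x)=\sup_\chi\Big|r_j^{-d}\int\chi\Big(\frac{y-x}{r_j}\Big)d\sigma(y)\Big|,$$
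where $\chi\in C_c^\infty(B_1)$ and $\|\chi\|_{C^q}\le1$. The kernel $g-g_{r_0}$ has bounded derivatives of all orders. So Lemma 3.2 gives, for fixed $r_0$,
$$\|v\|_\infty+\|\partial^\alpha P_{r_0}\|_\infty=o(\theta),\qquad\sup_{j\le0}\|D_j\|_\infty=o(1).\tag{5.3}$$

**Lemma 5.2 (Improvement at one scale).** *For $0<\delta<1$ there is $\epsilon>0$, independent of $r_0$, with the following property for all $\theta\ge\theta_0(\delta,r_0)$. Suppose that $j\ge0$, $A_j\ge1/\delta$, $Y_j(x)\le\delta$, $D_i(x)\le\delta$ for all $i\le j$, and*
$$r_j^{-d}\int\langle(y-x)/r_j\rangle^{-d-1}\,d|\nu|(y)\le\epsilon .\tag{5.4}$$
*Then $Y_j(x)\le C\delta^{3/2}$.*

*Proof.* Put $r=r_j$, $A=A_j$, $\kappa=\kappa_r$, $\mu=\mu_\theta$. Rescale $B(x,r)$ to $B_1$, keeping the values of densities. Then
$$v/A=P+\kappa*\sigma,\qquad\sigma=\lambda+\nu-\mu,\tag{5.5}$$
where $P$ is the rescaling of $P_r/A$. The bounds on $D_i$ and a dyadic partition of unity give, for $t\ge1$,
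$$\Big|\int f(y/t)\,d\sigma\Big|\le C\delta t^d\quad\text{if }|\partial^\alpha f|\le\langle y\rangle^{-d-q-1}\text{ for }|\alpha|\le q.\tag{5.6}$$
Together with (5.4), this yields $\mu(B_t)\le Ct^{d+1}$ for $t\ge1$.

**Step 1:** We prove $|\partial^\alpha P(y)|\le C\delta\langle y\rangle^{2q+1}$ for $|\alpha|\le q$.

By (5.6), $|\partial^\alpha\mathsf G_t*\sigma(y)|\le C\delta t^{-|\alpha|}\langle y\rangle^{d+q+1}$ for $t\ge1$. Let $p+1\le|\alpha|\le q$. By (5.1), $\int_{(r,r_0]}(t/r)^{-|\alpha|}dm(t)\le Cm(r)$. The contribution of $P_{r_0}$ is $o(1)r^{|\alpha|}/m(r)=o(1)$, by (5.3). Hence
$$|\partial^\alpha P(y)|\le C\delta\langle y\rangle^{d+q+1}.$$

For each fixed $\chi\in C_c^\infty(B_1)$, (5.5), (5.6) and $Y_j\le\delta$ give $\int\chi P=O(\delta)$. So the Taylor coefficients of $P$ at $0$ up to order $p$ are $O(\delta)$. Integrating proves the claim.

**Step 2:** An exceptional set.

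Let $w_1=\langle y\rangle^{-d-2}$, $E=\{\kappa*|\nu|>\delta^2\}$ and $E'=E\cup\{\zeta>0\}$. We claim that for small $\epsilon$,
$$\int_{E'}w_1\,dy+\int_Ew_1\,d\mu+\int w_1\,d|\nu|\le\delta^2.\tag{5.7}$$
Choose $T=T(\delta)\ge1$ so that the complement of $B_T$ contributes at most $\delta^2/2$. In this step only, constants may depend on $\delta$.

Chebyshev's inequality and $\mu_V\{\zeta>0\}=0$ give $|E'\cap B_T|\le C\epsilon$. Since $\mu\le\lambda$ where $v\le0$, it remains to bound $\mu(E\cap B_T\cap\{v>0\})$.

Put $\nu'=|\nu|\mathbf 1_{B_{2T}}$. On $B_T$ we have $\kappa*(|\nu|-\nu')\le C\epsilon\le\delta^2/2$. At a point of the remaining set, therefore, $\kappa*\nu'\ge\delta^2/2$, and (5.5) gives $\kappa*\mu<C\kappa*\nu'$. As $\kappa$ is radially decreasing, some ball $B'$ centered at that point has $\mu(B')<C\nu'(B')$. By the Besicovitch maximal inequality, such points have $\mu$-measure at most $C\nu'(\mathbf R^d)\le C\epsilon$. This proves (5.7).

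**Step 3:** The energy inequality.

Let $\omega=\mu\mathbf 1_E-\nu$, and apply (5.2) to $\tau=\sigma+\omega=\lambda-\mu\mathbf 1_{E^c}$. By (5.5),
$$\frac1A\int wv\,(\mu\mathbf 1_{E^c}-\lambda)\,dy\le-\int wP\,d\sigma-\int wP\,d\omega+\lambda\int w\,(\kappa*\omega)\,dy-\int_{E^c}w\,(\kappa*\omega)\,d\mu .$$
Each term on the right is at most $C\delta^2$. For the first, use Step 1, (5.6) and $q\ge d+2$. For the next two, use (5.7) and $\kappa*w\le Cw_1$. For the last, use $-\kappa*\omega\le\kappa*|\nu|\le\delta^2$ on $E^c$.

Outside $E'$,
$$v(\mu-\lambda)=\lambda v(e^v-1)\ge\lambda\frac{v^2}{1+|v|}.$$
On $E'$, the bound $v\mu\ge-\lambda$ gives $v(\mu\mathbf 1_{E^c}-\lambda)\ge\lambda(|v|-2v_+-1)$. Since $v_+\le A(|P|+\lambda+\kappa*|\nu|)$, (5.7) gives $\int_{E'}w(1+v_+)\le C\delta^2A$. Altogether,
$$\int w\frac{v^2}{1+|v|}\le C\delta^2A.$$
Splitting at $|v|=1$ and using Cauchy–Schwarz, we get $Y_j\le C\delta^2+C\delta A^{-1/2}\le C\delta^{3/2}$. ∎

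**Lemma 5.3 (Inversion).** *Put $\gamma_i=A_i^{-1}-A_{i-1}^{-1}\ge0$. As $\theta\to\infty$, uniformly in $x$ and $j\ge1$,*
$$D_j(x)\le CY_j(x)+C\sum_{i=1}^j\gamma_iA_iY_i(x)+o(1).$$

*Proof.* The measure $\sigma$ is obtained from $v-P_{r_0}$ by the Fourier multiplier
$$\frac1{2\theta\widehat g_{r_0}(\xi)}=\frac1{A_j\widehat\kappa_{r_j}(r_j\xi)}-\sum_{i=1}^j\gamma_i\widehat\Psi_i(r_i\xi).$$
This identity is a telescoping sum. In it, $\widehat\Psi_i(\xi)$ is an average of $e^{-t^2|\xi|^2}$ over $t\in(1,2]$, divided by $\widehat\kappa_{r_i}(\xi)\widehat\kappa_{r_{i-1}}(2\xi)$.

By (5.1), every derivative of $1/\widehat\kappa_r$ is $O(\langle\xi\rangle^p)$. Thus the $\Psi_i$ are bounded in the Schwartz class. For a test function $\chi$ as in $D_j$, every derivative of $\widehat\chi$ is $O(\langle\xi\rangle^{-q})$. So the inverse transform of $\widehat\chi/\widehat\kappa_{r_j}$ is $O(\langle y\rangle^{-4q})$. These facts bound the contribution of $v$. The fixed multiplier $1/\widehat g_{r_0}$ maps $C_b^{2q}$ to $L^\infty$, so $P_{r_0}$ contributes $o(1)$ by (5.3). ∎

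*Proof of Theorem 1.*

**Step 1:** Stopping scales.

Fix a small $\delta$ and put $B=B(x_0,r_0)$. Let $S$ be the set of $x\in B$ where (5.4) holds for all $j\ge0$. For small $r_0$ we have $|B\setminus S|\le\delta|B|$. Indeed, the maximal inequality handles $|\nu|\mathbf 1_{2B}$. The rest contributes at most $Cr_0\int_{(2B)^c}|y-x_0|^{-d-1}d|\nu|$ to (5.4), and this tends to $0$ with $r_0$.

For large $\theta$, let $n$ be the last index with $A_n\ge1/\delta$. Then $A_n\le2^p/\delta$. Set
$$S_j=\{x\in S:D_i(x)\le\delta\text{ for all }i\le j\},\qquad0\le j\le n.$$
By (5.3), $S_0=S$ and $Y_0\le\delta$. Since $Y_{j+1}\le CY_j$, Lemma 5.2 and induction give
$$Y_j+Y_{j+1}\le C\delta^{3/2}\le\delta\quad\text{on }S_j.\tag{5.8}$$
Lemma 5.3 then shows that
$$Z:=\sum_{i=1}^n\gamma_iA_iY_i\mathbf 1_{S_{i-1}}\ge c\delta\quad\text{on }S\setminus S_n.\tag{5.9}$$

**Step 2:** An estimate of Marcinkiewicz type.

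If $\mathrm{dist}(y,S)\le r_0$, let $j(y)$ be the largest $j\le n$ with $\mathrm{dist}(y,S_j)\le r_j$. By Fubini's theorem,
$$\int Z=\int|v(y)|\sum_{i=1}^n\gamma_i\int_{S_{i-1}}r_i^{-d}\langle(x-y)/r_i\rangle^{-4q}\,dx\,dy .$$
Let $j=j(y)$. The terms $i\le j+1$ sum to at most $C/A_j$, by telescoping. For $i\ge j+2$, the inner integral is at most $C2^{-(4q-d)(i-j)}$, and $\gamma_i\le2^{p(i-j)}/A_j$. So the whole sum is at most $C/A_j$. In the same way, points with $\mathrm{dist}(y,S)>r_0$ contribute at most $C|B|\|v\|_\infty/A_0=o(1)$.

Let $N_j$ be the $r_j/4$-neighborhood of $\{j(y)=j\}$. Averaging over balls of radius $r_j/4$ and using (5.8),
$$\int_{\{j(y)=j\}}|v|\le C\delta^{3/2}A_j|N_j|.\tag{5.10}$$
The sets $N_j$ lie in $3B$. Points of $N_j$ are at distance at least $r_j/4$ from $S_{j+1}$, while points of $N_i$ are within $5r_i/4$ of $S_i$. Hence $N_i\cap N_j=\emptyset$ for $i\ge j+3$. It follows that $\int Z\le C\delta^{3/2}|B|$ for large $\theta$.

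By (5.9), $|S\setminus S_n|\le C\sqrt\delta|B|$. By (5.10) with $j=n$, $\int_{S_n}|v|\le C\sqrt\delta|B|$. As $\delta$ is arbitrary,
$$\lim_{r_0\to0}\limsup_{\theta\to\infty}\frac1{|B|}\int_B\min(1,|v|)=0 .\tag{5.11}$$

**Step 3:** Conclusion.

We have
$$(\mu_V^{ac}-\mu_\theta)_+\le|\mu_V^{ac}-\lambda|+\lambda\mathbf 1_{\{\zeta>0\}}+\lambda\min(1,|v|).$$
So (5.11) also holds with $(\mu_V^{ac}-\mu_\theta)_+$ as integrand. By Vitali's theorem, finitely many disjoint small balls of this kind carry all but an arbitrarily small part of $\mu_V^{ac}$. Therefore $\min(\mu_\theta,\mu_V^{ac})\to\mu_V^{ac}$ in $L^1$.

By Lemma 3.2, the remainder $(\mu_\theta-\mu_V^{ac})_+$ converges weakly to the singular part of $\mu_V$. So does its convolution with a nonnegative approximate identity at scale $N^{-1/d}$. Nonnegative functions converging weakly to a singular measure tend to $0$ locally in measure: apply the portmanteau theorem to compact sets that are null for the limit. Hence
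$$N\int k(N^{1/d}(x-x^*))\,d\mu_\theta(x)\to\mu_V^{ac}(x^*)\int k$$
locally in measure, for each continuous compactly supported $k\ge0$. Take $k=1-e^{-f}$ and apply Proposition 2.3. ∎

## 6. Proof of Theorem 2

The idea is to place a small mass on a very thin island. The system lowers its entropy by moving mass off the island, and hides this move from the kernel by collapsing the bulk onto a small set.

We measure the collapse by
$$\mathcal N_\theta(\mu)=\sup_{0<s\le\theta^{-1/d}}\int\min\Big(1,\frac{\mu(B(x,s))}{|B_s|}\Big)dx .$$
This is $1$-Lipschitz in $\mu\in L^1$. Call a probability density *simple* if it is a finite positive combination of indicators of boxes (when (S) holds), or of centered balls and annuli (when (S) fails). If neither (S) nor (E) holds, take $\Phi=0$.

**Proposition 6.1 (One step).** *Let $g$ be a non-doubling Gaussian mixture, let $\rho$ be simple with support $K$, and let $\eta>0$. There are a simple $\rho'$, with support $K'$, and $\theta\ge1/\eta$ such that the hard wall minimizer $\mu_\theta$ for $(\rho',K')$ satisfies*
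$$\|\rho'-\rho\|_1+|K'\triangle K|\le\eta,\qquad\int\Phi(\rho')\le\int\Phi(\rho)+\eta,\qquad\mathcal N_\theta(\mu_\theta)\le\eta .$$
*If (S) holds, then $K'\subset K$. Otherwise, given $b\in[2,3)$ with $K$ inside the open ball $B_b$, we can take $K'=K\cup I$, where $I$ is an arbitrarily thin annulus of inner radius $b$, and $\rho'$ proportional to $\rho$ on $K$.*

### 6.1. Proof of Proposition 6.1 when (S) holds

**Step 1:** A periodic model.

Give $\mathbf R/2\pi\mathbf Z$ its normalized measure. Fix a small $\delta>0$ and a large $A$. Put $K_\#=\{\delta\le|y|\le\pi\}$. Let $s(y)$ be the increasing affine function of $\cos y$ that maps $K_\#$ onto $[-1,1]$, and let $b=s(0)>1$.

Let $T_\ell$ be the Chebyshev polynomial of large degree $\ell$, and set $\epsilon=8/T_\ell(b)$ and $L=A/\epsilon$. Let $I$ be the arc centered at $0$ of measure $\epsilon e^{-L}$. Define
$$\rho_\#=\frac{1-\epsilon}{|K_\#|}\mathbf 1_{K_\#}+e^L\mathbf 1_I .$$
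The concave functional $\int u\rho_\#-\int_{K_\#\cup I}e^u$ tends to $-\infty$ at infinity on the space of polynomials in $s$ of degree at most $\ell$. Let $u_\#$ be its maximizer, and put $\mu_\#=e^{u_\#}\mathbf 1_{K_\#\cup I}$. The Fourier coefficients of $\mu_\#-\rho_\#$ vanish for $|j|\le\ell$.

In particular $\int u_\#\rho_\#=\int\mu_\#\log\mu_\#\ge0$. The inequality $xy\le x\log x+e^y$ bounds $\int(u_\#)_+\rho_\#$ by $A+C$. Thus
$$\int_{K_\#}|u_\#|\le CA.\tag{6.1}$$

Test $\mu_\#-\rho_\#$ against $T_\ell(s)$. This function is bounded by $1$ on $K_\#$ and equals $(8+o(1))/\epsilon$ on $I$. We get $\mu_\#(I)\ge\epsilon/2$, so $u_\#(s_1)\ge L/2$ for some $s_1\in s(I)$.

Let $\omega$ be the harmonic measure of $[-1,1]$ seen from $s_1$. Subharmonicity, as in the Bernstein–Walsh inequality, gives
$$\log|u_\#(s_1)|\le\ell\log\big(s_1+\sqrt{s_1^2-1}\big)+\int\log|u_\#|\,d\omega .$$
The first term on the right is at most $\log(16/\epsilon)$. Hence $\int\log(|u_\#|/A)\,d\omega\ge-\log32$.

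The density of $\omega$ is comparable to $(1-s^2)^{-1/2}$. In the variable $y$ it is bounded below and bounded in $L^{3/2}(K_\#)$, with constants depending on $\delta$. By (6.1) and Hölder's inequality, $\int\log_+(|u_\#|/A)\,d\omega\le C_\delta$. Therefore $\int_{K_\#}\log_+(A/|u_\#|)\le C_\delta$. Splitting at $|u_\#|=\sqrt A$ gives, for all large $\ell$,
$$\int\min(1,\mu_\#)\le C_\delta/\log A.\tag{6.2}$$

Choose first $\delta$ small, then $A$ large, then $\ell$ large. This makes $\|\rho_\#-1\|_1$ and (6.2) as small as we wish. It also gives
$$\iint\Phi(\rho(x)\rho_\#(y))\,dx\,dy\le\int\Phi(\rho)+\eta/2,$$
because the island contributes at most $|K|\epsilon e^{-L}\Phi(\|\rho\|_\infty e^L)$, which is $o(A)$ as $\ell\to\infty$. These parameters are now fixed.

**Step 2:** Choice of the frequency.

Put $H=-\log\widehat g$. For each $\lambda>1$, there are $s\to\infty$ along which
$$H(s)=o(s),\qquad H(s)-H(s/\lambda)\to\infty.$$
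Otherwise there are $c,M>0$ such that, for large $s$, $H(s)\le cs$ implies $H(s)\le H(s/\lambda)+M$. By (S), pick a large $s_0$ with $H(s_0)<cs_0/\lambda$. A first $s>s_0$ with $H(s)=cs$ would satisfy $cs\le cs/\lambda+M$, which is impossible. So $H(s)\le H(s/\lambda)+M$ for all large $s$. This makes $g$ doubling, a contradiction.

We may therefore take real $n\to\infty$ and $\theta=\theta(n)=e^{o(n)}$ with
$$\theta\,\widehat g\big((\ell+\tfrac14)n\big)\to\infty,\qquad\theta\,\widehat g\big((\ell+\tfrac12)n\big)\to0.\tag{6.3}$$
Write $x_1$ for the first coordinate, and set $\rho'(x)=\rho(x)\rho_\#(nx_1)/Z_n$, where $Z_n\to1$ is the normalization. For large $n$, the first two inequalities of Proposition 6.1 hold.

**Step 3:** Upper bound on $F(\theta)$.

We use cutoffs of Ehrenpreis type. Fix a small $\alpha>0$ and let $k=\lfloor\alpha n/6\rfloor$. Shorten each box of $\rho$ by $\alpha$ at both ends in the $x_1$ direction. Then convolve $k$ times in $x_1$ with the uniform law on $[-\alpha/k,\alpha/k]$. The result $\chi_n$ satisfies
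$$0\le\chi_n\le\rho,\qquad\|\chi_n-\rho\|_1\le C\alpha,\qquad|\widehat\chi_n(\xi)|\le\Big(\frac n{6|\xi_1|}\Big)^k.$$

Let $\tau=\chi_n(x)(\mu_\#-\rho_\#)(nx_1)/Z_n$. Its periodic factor has only modes $|j|>\ell$, so $|\widehat\tau(\xi)|\le C3^{-k}$ for $|\xi|\le(\ell+\frac12)n$. Also $\|\tau\|_2\le C$. By (6.3), $\theta\mathcal E(\tau)\to0$.

The function $\rho'+\tau$ is nonnegative, uniformly bounded and supported in $K'$, with mass $1+O(3^{-k})$. Let $\mu$ be its normalization, and put $\mu^*(x)=\rho(x)\mu_\#(nx_1)$. As $n\to\infty$ and then $\alpha\to0$,
$$\|\mu-\mu^*\|_1\to0,\qquad\mathcal F_\theta(\mu)\to\mathrm{ent}[\rho]+\int\mu_\#\log\mu_\# .\tag{6.4}$$

**Step 4:** Lower bound and conclusion.

Choose real Schwartz functions $\psi_1,\psi_2$ with compactly supported Fourier transforms, within $\alpha$ of $\log\rho$ and $1$ in $L^1(K)$, and bounded independently of $\alpha$. Put $\psi=\psi_1+\psi_2\,u_\#(nx_1)$. By (6.3), $\|\psi\|_g^2=o(\theta)$. In the same iterated limit,
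$$\int\psi\rho'\to\mathrm{ent}[\rho]+\int u_\#\rho_\#,\qquad\int_{K'}e^\psi\to1.$$
So (3.4) matches (6.4), and (3.3) gives $\|\mu_\theta-\mu^*\|_1\to0$.

Since $\widehat g$ is decreasing and integrable, $s^d\widehat g(s)\to0$. Thus $n\theta^{-1/d}\to0$, and averaging $\mu^*$ over balls of radius at most $\theta^{-1/d}$ changes it by $o(1)$ in $L^1$. Now (6.2) gives $\mathcal N_\theta(\mu_\theta)\le\eta$ for large $n$. ∎

### 6.2. Proof of Proposition 6.1 when (S) fails

Now $\widehat g$ decays at least exponentially. By Cauchy–Schwarz, if $\|\varphi\|_g<\infty$, then $r\mapsto\varphi(re_1)$ extends holomorphically to a fixed strip and is bounded there by $C\|\varphi\|_g$.

Fix an entire function $k$, real on $\mathbf R$, such that $|k|\ge\frac12$ on $\{|z|\le10\}$ and $k(|x|^2)$ is a Schwartz function with Fourier support in $B_1$. A sufficiently wide dilate of a radial band-limited function provides one.

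**Lemma 6.2 (Division).** *Assume (E). Let $\sigma$ be a finite signed measure on $B_3$. Let $u=a+\varphi$ be radial, with $\|\varphi\|_g<\infty$, and write $u(x)=U(|x|^2)$. Set*
$$f_z(x)=\frac{U(|x|^2)-U(z)k(|x|^2)/k(z)}{|x|^2-z},\qquad R(z)=\int f_z\,d\sigma .$$
*For each compact interval $J\subset(0,9]$ there are a complex neighborhood $\mathcal O$ and a constant $C$, independent of $u$ and $\sigma$, such that for some polynomial $Q$ of degree less than $d$,*
$$\sup_{\mathcal O}|R-Q|\le C(|a|+\|\varphi\|_g)\,\mathcal E(\sigma)^{1/2}.$$

*Proof.* Take a radial Schwartz function $\psi$ with $\widehat\psi=1$ on $B_2$ and $\widehat\psi=0$ outside $B_3$. We treat $\psi*\sigma$ and $\sigma-\psi*\sigma$ separately.

*Low frequencies.* The function $\psi*\sigma$ is Schwartz, and $\|\psi*\sigma\|_2\le C\mathcal E(\sigma)^{1/2}$. For $z$ near $J$,
$$\Big\|f_z-a\mathbf 1_{\{|x|\ge4\}}\sum_{j=0}^{d-1}z^j|x|^{-2j-2}\Big\|_2\le C(|a|+\|\varphi\|_g).$$
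Here we use Cauchy's estimates near $|x|^2=z$, and $\|\varphi\|_2\le C\|\varphi\|_g$, which holds because $\widehat g$ is bounded. The subtracted sum produces $Q$.

*High frequencies.* For $z\in J$, $f_z$ is the sum of an $L^2$ function and a smooth symbol. Hence $\widehat f_z\in L^2(|\xi|>1)$, and on this set $(-\Delta-z)\widehat f_z=\widehat\varphi$. Thus $y(s)=s^{(d-1)/2}\widehat f_z(s)$ lies in $L^2(1,\infty)$ and solves
$$y''+\Big(z-\frac{(d-1)(d-3)}{4s^2}\Big)y=-s^{(d-1)/2}\widehat\varphi(s).$$
Let $\Gamma_z(\cdot,t)$ solve the homogeneous equation with value $0$ and derivative $1$ at $t$. It is entire in $z$. For $z$ near $J$ and $1\le s\le t$, Gronwall's inequality gives $|\Gamma_z(s,t)|\le Ce^{|\mathrm{Im}\sqrt z|(t-s)}$.

For real $z>0$, no nonzero homogeneous solution is in $L^2$. Therefore
$$y(s)=\int_s^\infty\Gamma_z(s,t)\,t^{(d-1)/2}\widehat\varphi(t)\,dt .$$
By (E), $\widehat g(t)\le Ce^{-c_0(t-s)}\widehat g(s)$. Young's inequality shows that the right side is holomorphic for $z$ near $J$, with values in $L^2(ds/\widehat g)$ and norm at most $C\|\varphi\|_g$. Pairing with $(1-\widehat\psi)\widehat\sigma$ gives the required bound. The identity theorem identifies this extension with $\int f_z\,d(\sigma-\psi*\sigma)$. ∎

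We return to Proposition 6.1. Constants may depend on $g,\rho,b$.

**Step 1:** Choice of $\theta$.

Take $\epsilon$ small, $A\ge1$ and $L=A/\epsilon$. Let $I$ be the annulus of inner radius $b$ and volume $\epsilon e^{-L}$, and put
$$\rho'=(1-\epsilon)\rho+e^L\mathbf 1_I.$$
At $\theta=1$ the minimizer is bounded, so $\mu_1(I)<\epsilon/2$. As $\theta\to\infty$, $\mu_\theta(I)\to\epsilon$ by Lemma 3.2. Since $\mu_\theta$ is continuous in $\theta$ by (3.5), we can fix $\theta>1$ with
$$\mu_\theta(I)=\epsilon/2 .$$

The functions in (3.2) are radial, by uniqueness. The oscillation of $u$ is at least $L-C$ and at most $C\theta$, so $\theta\ge cL$. Comparing with $\rho'$ gives $\theta\mathcal E(\sigma)+\mathrm{ent}[\mu_\theta]\le A+C$. Also $\int u\rho'=\mathrm{ent}[\mu_\theta]+2\theta\mathcal E(\sigma)\ge-C$. Arguing as for (6.1), and using $ue^u\ge-1$, we obtain
$$\theta\mathcal E(\sigma)+\int|u|\,d(\rho'+\mu_\theta)\le CA.\tag{6.5}$$

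Take $\chi\in C_c^\infty$ equal to $1$ near $\{|x|=b\}$ and to $0$ on $K$. Truncate its Fourier transform at radius $\epsilon^{-1/4}$ to get $f$. For small $\epsilon$, $\|f-\chi\|_\infty\le\epsilon/8$. Since $\widehat g(s)\ge ce^{-Cs^2}$, we have $\|f\|_g\le Ce^{C/\sqrt\epsilon}$. Now $\int\chi\,d\sigma=\epsilon/2$ gives $\epsilon/4\le\|f\|_g\mathcal E(\sigma)^{1/2}$. With (6.5),
$$\theta\le CL\epsilon^{-1}e^{C/\sqrt\epsilon}\le CL^2e^{C\sqrt L}.\tag{6.6}$$
As $|\nabla u|\le C\theta$ and $I$ has thickness $O(e^{-L})$, we conclude that
$$u=L+O(1)\text{ on }I,\qquad\int_Iu\,d\sigma=A/2+O(\epsilon).\tag{6.7}$$

**Step 2:** Under (E), $|u|\to\infty$ in measure on $B_3$ whenever $A\to\infty$ and $\epsilon\to0$.

Push $\sigma$ forward by $x\mapsto|x|^2$, and write $\mathcal C[\tau](z)=\int(t-z)^{-1}d\tau(t)$. Fix $J\subset(0,9]$ with $b^2$ in its interior. By the definition of $R$,
$$\frac{U(z)}{k(z)}\,\mathcal C[k\sigma](z)=\mathcal C[U\sigma](z)-R(z).\tag{6.8}$$
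This imitates the classical identity for functions of the second kind in the theory of orthogonal polynomials.

By (6.5), $U\sigma$ has total variation at most $CA$. Since $\|\varphi\|_g=2\theta\mathcal E(\sigma)^{1/2}$, Lemma 6.2 gives $|R-Q|\le CA$ on $\mathcal O$. Let $\Theta$ be either side of (6.8) divided by $A'=A+\sup_{\mathcal O}|Q|$.

Every subsequence has a further subsequence along which $A/A'$ converges and $\Theta$ converges in the upper half of $\mathcal O$. The limit is not identically zero. If $A/A'\to0$, it is a nonzero polynomial. Otherwise it has a pole at $b^2$, by (6.7). Fix a rectangle $\Omega$ in the upper half-plane, with closure in $\mathcal O$ and with $J$ interior to its bottom side. Then $|\Theta(z_0)|\ge c$ at some $z_0\in\Omega$ along the subsequence.

Let $\omega$ be the harmonic measure of $\Omega$ at $z_0$. For $\tau\ge0$, the function $|\mathcal C[\tau]|^{1/2}$ has the harmonic majorant $\sqrt2\,\mathrm{Re}\,(-i\mathcal C[\tau])^{1/2}$. So $\Theta$ is bounded in the Hardy space $H^{1/2}(\Omega)$. The standard boundary inequalities for Hardy functions [5] give
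$$\int|\Theta|^{1/2}d\omega\le C,\qquad\int\log|\Theta|\,d\omega\ge\log|\Theta(z_0)|\ge-C.$$
Since $\omega$ dominates a multiple of Lebesgue measure on $J$,
$$\int_J\log_+\frac1{|\Theta(t+i0)|}\,dt\le C.\tag{6.9}$$

Suppose that $U$ stays bounded on subsets of $J$ of measure at least $2\alpha>0$. By the weak $(1,1)$ inequality, $\mathcal C[k\sigma](t+i0)$ is bounded outside a set of measure $\alpha$. The left side of (6.8) then gives $\Theta=O(1/A)$ on a set of measure $\alpha$. This contradicts (6.9), and the claim follows.

We let $\epsilon\to0$ so quickly relative to $A$ that
$$\int_I\Phi(\rho')=A\,\frac{\Phi(e^L)}{Le^L}\to0.$$

**Step 3:** Without (E), the same conclusion holds for fixed small $\epsilon$ as $A\to\infty$.

By (6.6), $\theta\le C_\epsilon L$. Hence $u(re_1)/L$ is bounded in a fixed strip. By (6.7), every subsequential limit equals $1$ at $r=b$, so it has only isolated zeros. Thus $|u|\to\infty$ in measure on $B_3$.

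**Step 4:** Conclusion.

Fix a large $M$. For every $T$ we have $|K'\cap\{u>T\}|\le e^{-T}$. So Steps 2 and 3 give $|K'\cap\{u>-M\}|\to0$.

The function $u(re_1)+M$ is $O(\theta)$ in a fixed strip, and is at least $1$ at $r=b$. By Jensen's formula it has $O(\log\theta)$ zeros in $[0,3]$. Hence $K'\cap\{u>-M\}$ consists of $O(\log\theta)$ annuli, and the volume of its $\theta^{-1/d}$-neighborhood also tends to $0$. Therefore $\mathcal N_\theta(\mu_\theta)\le e^{-M}|K'|+o(1)$. The other requirements follow from the choice of parameters. ∎

### 6.3. Proof of Theorem 2

**Step 1:** A gliding hump construction.

For fixed $\theta$, the hard wall minimizer depends continuously in $L^1$ on $(\rho,\mathbf 1_K)\in L^1\times L^1$. To see this, take $u$ and $\varphi$ from (3.2) for one pair. For a nearby pair $(\rho',K')$, use $\varphi$ in (3.4) and the normalization of $e^u\mathbf 1_{K'}$ in (3.3).

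Start from the uniform density on a cube if (S) holds, and on the unit ball otherwise. Apply Proposition 6.1 repeatedly, with $b_j=3-1/j$ in the second case. This gives $(\rho_j,K_j,\theta_j)$. Choose the errors $\eta_j\le2^{-j-1}$ so small that all later steps together move the minimizer at $\theta_j$ by at most $2^{-j}$ in $L^1$.

Let $\rho=\lim\rho_j$ in $L^1$. Let $K=\bigcap K_j$ in the first case, and $K=\bigcup K_j\cup\{|x|=3\}$ in the second. Then $K$ is compact and carries $\rho$. Fatou's lemma gives $\int\Phi(\rho)<\infty$. In the second case $\rho$ has the form stated in item 2. The hard wall minimizers $e^{u_j}\mathbf 1_K$ for $(\rho,K)$ at $\theta_j$ satisfy $\mathcal N_{\theta_j}(e^{u_j}\mathbf 1_K)\to0$.

**Step 2:** A continuous potential.

By Lemma 3.2, $s_j:=\|u_j\|_\infty=o(\theta_j)$. Choose $r_j\downarrow0$ with
$$e^{s_j}\big|\{0<\mathrm{dist}(\cdot,K)\le r_j\}\big|\to0.$$
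Choose a continuous increasing $\omega$ with $\omega(0)=0$, $\omega(r)\ge r$ and $\omega(r_j)\ge2s_j/\theta_j$. Define
$$\zeta=\omega(\mathrm{dist}(\cdot,K)),\qquad V=\zeta-2h^\rho .$$
Then $V$ is continuous and admissible. Up to a constant, $\mathcal E(\mu)+\int V\,d\mu=\mathcal E(\mu-\rho)+\int\zeta\,d\mu$. Hence $\mu_V=\rho$.

Where $\mathrm{dist}(\cdot,K)\ge r_j$, we have $u_j-\theta_j\zeta\le-\theta_j\zeta/2$. So $\int_{K^c}e^{u_j-\theta_j\zeta}\to0$. Use the hard wall solution in both (3.3) and (3.4). For the thermal equilibrium measure of $V$ this gives
$$\tfrac12\|\mu_{\theta_j}-e^{u_j}\mathbf 1_K\|_1^2\le\log\int e^{u_j-\theta_j\zeta}\to0.$$
Thus $\mathcal N_{\theta_j}(\mu_{\theta_j})\to0$.

**Step 3:** The particle system.

Let $\beta_N$ be nonincreasing and satisfy (1.1). Let $N_j$ be the first $N$ with $N\beta_N\ge\theta_j$, and put $\theta_j'=N_j\beta_{N_j}$. Then $0\le\theta_j'-\theta_j\le\beta_{N_j}\to0$. By (3.5) and the concavity of $F$, $\mathcal N_{\theta_j}(\mu_{\theta'_j})\to0$.

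For each fixed $T$ we have $TN_j^{-1/d}\le\theta_j^{-1/d}$ eventually. Therefore
$$N_j\,\mu_{\theta_j'}\big(B(x^*,TN_j^{-1/d})\big)\to0$$
in measure. By Proposition 2.3, $\Xi$ converges in measure to the empty process along $(N_j)$. ∎
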